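# Gradient Flow on ReLU Neurons: Simplex Saddles and the Optimal Initialization Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** From small initialization, ReLU students first collapse onto the mean teacher direction and later split apart. We ask whether this split points toward the teachers. We study population gradient flow with Gaussian inputs, any fixed student width $m\ge2$, and initialization $\mathcal N(0,\sigma^2I_d)$. For $k$ orthonormal or acute equiangular teachers, the answer changes at $\sigma_c=d^{-k/2}$. Below this scale the students split inside the teacher span. Above it they split orthogonally to every teacher and stall at a second saddle, where they form a regular simplex. We prove that this saddle is unique up to rotation and has negative curvature only in the directions of specialization. We then determine the specialization time up to an additive constant, uniformly over $\sigma=O(d^{-1/2})$. It is a V-shaped function of $\log\sigma$ with its minimum at $\sigma_c$. For two teachers and two students we obtain the full convergence time from random initialization.

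## 1 Introduction

A shallow student network that learns from a teacher network typically spends a long time on a plateau. On the plateau, each student neuron has nearly the same overlap with all teacher neurons (Saad and Solla, 1995). Learning resumes when the students *specialize*. Predicting when this happens requires knowing which saddle of the loss produces the plateau.

Li, Li, Wu and Wang (2026) analyzed this question rigorously for two ReLU students and two ReLU teachers. In their picture, the students collapse onto the bisector of the teachers and then separate inside the teacher plane. Their classification of stationary points also contains *out-of-plane saddles*, which their dynamical results serve to exclude. Their escape-time theorem needs $\sigma$ to be below $1/d$ by a logarithmic factor, whereas the standard scale is $\sigma=d^{-1/2}$. This suggests a question:

> *Does gradient flow ever visit the saddles outside the teacher span, and what does a visit cost?*

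We show that it visits them with high probability whenever $1/d\ll\sigma\lesssim d^{-1/2}$, and that the visit delays learning. The same phenomenon occurs at every fixed teacher and student width.

### 1.1 Our contributions

Our results cover teachers whose Gram matrix has nonnegative entries and constant row sums, as well as some obtuse teachers. For $k$ equiangular teachers the critical scale is $\sigma_c=d^{-k/2}$, independently of the angle and the student width.

| Initialization | Route to specialization | Effect of decreasing $\sigma$ |
|---|---|---|
| $\sigma\ll\sigma_c$ | bisector saddle | slower |
| $\sigma_c\ll\sigma\ll d^{-1/2}$ | bisector saddle, then simplex saddle | faster |
| $\sigma\asymp d^{-1/2}$ | simplex saddle | faster |

- **Landscape analysis.** Theorem 3.2 constructs the simplex saddle for every student width and determines its most unstable directions. As the width grows, its loss tends to the loss of the best predictor that sees only the bisector coordinate.
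- **Dynamics at every scale.** Theorem 4.2 gives the route and the specialization time, with an error that is bounded in probability. For orthonormal teachers, replacing $d^{-1/2}$ by $\sigma_c$ shortens this time by a factor larger than $1+\sqrt{k-1}/\pi$.
- **Convergence for two neurons.** Theorem 4.4 follows the two-neuron flow to the teacher weights and identifies which student learns which teacher. In high dimension, this answers the first open problem of Li et al. (2026).

### 1.2 Further related work

**Plateaus in committee machines.** Permutation-symmetric solutions and their linearization go back to Saad and Solla (1995). Biehl et al. (1996) observed that several unspecialized fixed points can coexist, and that plateau lengths depend logarithmically on the initial overlaps. Fukumizu and Amari (2000) studied saddles formed by duplicating a neuron. For two orthonormal ReLU teachers, Straat and Biehl (2019) computed a plateau and its unstable eigenvalue numerically; their values match our simplex saddle (Remark 3.3). Using symmetry to decompose ReLU Hessians is an approach developed by Arjevani and Field (2020).

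**Initialization and feature learning.** Logarithmic escape times are characteristic of directions that first appear at Hermite degree two (Ben Arous et al., 2021; Abbe et al., 2023; Bietti et al., 2025). In matrix sensing, Stöger and Soltanolkotabi (2021) showed that polynomially small initialization acts like a power method, and a similar mechanism operates here below $\sigma_c$. Specialization at widths that grow with $d$ is studied by M. Zhou et al. (2026) and S. Zhou et al. (2026).

The closest rigorous result is the escape-time theorem of Li et al. (2026). It treats $k=m=2$ below the critical scale, on an event of constant probability. We are not aware of earlier work identifying the critical scale or its optimality.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and on $(\mathbb R^d)^m$. We set $\bar u=u/\|u\|$, $\phi(x)=\max\{x,0\}$ and $\log_+=\max\{\log,0\}$. For a finite family $a=(a_i)$, its average is $a_{\rm av}$, and $\tilde a_i=a_i-a_{\rm av}$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the teacher Gram matrix, on $m$, and on the number $r_{\max}$ below.

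### 2.1 Problem setup

Fix $k,m\ge2$ and let $d\ge k+m$. For unit vectors $v_1,\dots,v_k$, define
$$
f^*(x)=\sum_{j=1}^k\phi(\langle v_j,x\rangle),\qquad f(x)=\sum_{i=1}^m\phi(\langle w_i,x\rangle),\qquad L(w)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}(f-f^*)^2 .
$$
We run $\dot w=-\nabla L(w)$ on $\Omega=\{w:w_i\ne0\text{ for all }i\}$ from independent $w_i(0)\sim\mathcal N(0,\sigma^2I_d)$. Put $r=\sigma\sqrt d$. We assume $0<r\le r_{\max}$, where $r_{\max}\ge1$ is any fixed number.

Suppose that the $v_j$ are not all equal and that their Gram matrix has constant positive row sums. Let the *bisector* $\bar v$ be the direction of $\sum_jv_j$. Then
$$
v_j=\cos\rho\,\bar v+\sin\rho\,e_j,\qquad \sum_je_j=0,
$$
for some $\rho\in(0,\pi/2)$ and unit vectors $e_j\perp\bar v$. Set
$$
A=\frac1k\sum_je_je_j^\top,\qquad s=\|A\|_{\rm op}\in(0,1].
$$

**Assumption 2.1.** The teacher is as above, and $s\tan\rho<\pi-\rho$.

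This assumption is in force throughout. The inequality is automatic when the Gram matrix has nonnegative entries. Its top eigenvalue is then the row sum $k\cos^2\rho$, and $ks\sin^2\rho$ is another eigenvalue, so $s\tan\rho\le\sqrt s\le1$. Equiangular teachers have $s=1/(k-1)$. Orthonormal teachers also have $\tan\rho=\sqrt{k-1}$.

### 2.2 Splitting directions and specialization

Let $V=\operatorname{span}\{v_j\}$ and $E=\operatorname{span}\{e_j\}$, and decompose
$$
w_i=p_i\bar v+z_i+y_i,\qquad z_i\in E,\quad y_i\in V^\perp .
$$
Student $i$ has equal overlaps with all teachers exactly when $z_i=0$. We therefore define the **specialization time**
$$
T_\varepsilon=\inf\{t\ge0:\|z(t)\|\ge\varepsilon\}.
$$
Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^m$ onto
$$
\mathcal E=\Big\{z\in E^m:\ Az_i=sz_i\text{ for all }i,\ \sum_iz_i=0\Big\}.
$$

Write $G(x)=\sqrt{1-x^2}+x(\pi-\arccos x)$, and set
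$$
r_s=\frac{kG(\cos\rho)}{\pi m},\qquad \nu=\frac{k\sin\rho}{2\pi r_s},\qquad \mu=(1+s)\nu .
$$
The **bisector saddle** is $w^{\rm bis}=(r_s\bar v,\dots,r_s\bar v)$. Direct substitution gives
$$
\frac1\nu-\frac2m=\frac2m(\pi-\rho)\cot\rho,\qquad \mu<\frac m2, \tag{1}
$$
where the inequality is equivalent to the one in Assumption 2.1.

## 3 Landscape analysis

### 3.1 Symmetric configurations

Let $\xi_1,\dots,\xi_m\in V^\perp$ be unit vectors forming a regular simplex, so that $\langle\xi_i,\xi_\ell\rangle=-1/(m-1)$ for $i\ne\ell$. Let $n\in V^\perp$ be a unit vector orthogonal to them. A *symmetric configuration* is a point of $\Omega$ of the form
$$
w_i=p\,\bar v+b\,n+q\,\xi_i,\qquad p,q\ge0 .
$$
The common norm $R$, the student–teacher angle $\theta\in[\rho,\pi/2]$ and the student–student angle $\gamma$ satisfy
$$
R^2=p^2+b^2+q^2,\qquad \cos\theta=\frac{p\cos\rho}R,\qquad 1-\cos\gamma=\frac{m}{m-1}\frac{q^2}{R^2}.
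$$
Define
$$
B=\gamma+(m-1)\sin\gamma,\quad \beta=\frac1{2\pi}\Big(\frac{k\sin\theta}R-B\Big),\quad \omega=\frac{m(\pi-\gamma)}{2\pi},\quad D=\frac{sk\sin^2\rho}{2\pi R\sin\theta}.
$$

**Lemma 3.1 (Reduced flow and curvature).** Gradient flow preserves symmetric configurations, exists on them for all $t\ge0$, and satisfies
$$
\dot p=\frac{k(\pi-\theta)\cos\rho}{2\pi}+(\beta-\omega)p,\qquad \dot b=(\beta-\omega)b,\qquad \dot q=\beta q. \tag{2}
$$
At a symmetric configuration, every $z\in E^m$ satisfies
$$
-(\nabla^2L\,z)_i=\beta z_i+\frac Ds\,Az_i-\omega z_{\rm av}. \tag{3}
$$
At $(R\bar v,\dots,R\bar v)$, every $\Delta\in(\mathbb R^d)^m$ satisfies
$$
-(\nabla^2L\,\Delta)_i=\frac{\nu r_s}R\,(I-\bar v\bar v^\top+A)\Delta_i-\frac m2\Delta_{\rm av}. \tag{4}
$$

See Appendix A for the proof. By (4), differences between students at $w^{\rm bis}$ grow at rate $\mu$ in $\mathcal E$ and at the smaller rate $\nu$ in $V^\perp$.

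### 3.2 The simplex saddle

**Theorem 3.2 (Simplex saddle).** There is exactly one pair $(R_*,\kappa_*)\in(0,\infty)\times(0,\pi/2)$ for which
$$
w_i^*=R_*(\cos\kappa_*\,\bar v+\sin\kappa_*\,\xi_i),\qquad i=1,\dots,m,
$$
is stationary. Let $\lambda$ be the value of $D$ at $w^*$.

1. **Attraction.** Every symmetric trajectory with $q(0)>0$ converges to $w^*$. The convergence is exponential, uniformly over compact sets of such initial points.
2. **Curvature.** The Hessian at $w^*$ is positive semidefinite on $(E^\perp)^m$. Its smallest eigenvalue on the whole space is $-\lambda$, with eigenspace $\mathcal E$, and
$$0<\lambda<s\nu.$$
3. **Loss.** We have $L(w^*)<L(w^{\rm bis})$. For a fixed teacher Gram matrix and $m\to\infty$,
$$
\kappa_*\to\rho,\qquad mR_*\to k,\qquad L(w^*)\to\tfrac12\,\mathbb E\operatorname{Var}\big(f^*(x)\mid\langle\bar v,x\rangle\big).
$$

See Appendix B for the proof. We write $\mathcal S$ for the set of these points as the simplex ranges over $V^\perp$. Part 3 says that a wide student reproduces the opening angle and total norm of the teacher, but in the wrong subspace.

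**Remark 3.3.** For $k=m=2$, the set $\mathcal S$ is the out-of-plane family of Li et al. (2026). In that case they proved existence, uniqueness and the presence of a negative direction.

For two orthonormal teachers and two students, solving (9) below numerically gives $\kappa_*\approx0.504$, $R_*\approx0.847$, $\langle w_i^*,v_j\rangle\approx0.525$ and $\lambda\approx0.239$. The bisector rate is $\mu\approx0.596$. Straat and Biehl (2019) report overlap $0.52$ and rate $0.24$, which identifies their plateau with $\mathcal S$. No proof below uses these numerical values.

## 4 Training dynamics

In high dimension the initial weights are nearly orthogonal to each other and to $V$. We first analyze the trajectory for which this holds exactly. We then treat Gaussian initialization as a perturbation of relative size $d^{-1/2}$.

### 4.1 The symmetric trajectory

Let $n_1,\dots,n_m\in V^\perp$ be orthonormal, and let $w^\circ$ be the gradient flow from $w_i^\circ(0)=rn_i$. This is a symmetric configuration, with
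$$
n=\frac1{\sqrt m}\sum_in_i,\qquad p(0)=0,\qquad b(0)=\frac r{\sqrt m},\qquad q(0)=r\sqrt{\frac{m-1}m}.
$$
Evaluating $R,\beta,D$ along $w^\circ$, define
$$
Z(t)=\exp\int_0^t(\beta+D),\qquad S(t)=\Big(\frac{R(t)}r\Big)^{2/m}e^t,\qquad T_1=\Big(\frac1\nu-\frac2m\Big)\log\frac1r .
$$
By (3), the linearized flow multiplies a perturbation in $\mathcal E$ by $Z(t)$.

**Lemma 4.1 (From the bisector to the simplex).** Uniformly in $r\in(0,r_{\max}]$, we have $R(t)\asymp\min\{1,r+t\}$. Moreover, there is $t_1\ge1$ with $|t_1-T_1|\le C$ such that the following hold.

1. We have $\int_0^{t_1}q/R^2\le C$. For $0\le t\le t_1$,
$$
q\asymp rS^\nu,\qquad Z\asymp S^\mu,\qquad q\le Ce^{-\nu(t_1-t)},\qquad \|w^\circ-w^{\rm bis}\|\le C\big(e^{-ct}+e^{-c(t_1-t)}\big).
$$
2. For $t\ge t_1$,
$$
Z\asymp r^{-(1+s)}e^{\lambda(t-t_1)},\qquad \|w^\circ-w^*\|\le Ce^{-c(t-t_1)} .
$$

See Appendix C for the proof. The lemma suggests where the threshold lies. The orthogonal split starts at size $r$ and grows like $S^\nu$. The specializing split starts at size $r/\sqrt d$ and grows like $S^{(1+s)\nu}$. They reach order one together when $r=d^{-1/(2s)}$.

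### 4.2 The specialization time

Define
$$
\sigma_c=d^{-(1+s)/(2s)},\qquad
T_*=T_1+\begin{cases}\dfrac s\lambda\log\dfrac\sigma{\sigma_c},&\sigma\ge\sigma_c,\\[2mm] \dfrac s\mu\log\dfrac\sigma{\sigma_c},&\sigma\le\sigma_c.\end{cases} \tag{5}
$$
By (1), this can be rewritten as
$$
T_*=\frac{(\pi-\rho)\cot\rho}{ms}\log d
+\Big(\frac s\lambda-\frac1\nu+\frac2m\Big)\log_+\frac\sigma{\sigma_c}
+\Big(\frac1\mu-\frac2m\Big)\log_+\frac{\sigma_c}\sigma . \tag{6}
$$
Both coefficients in parentheses are positive, because $\lambda<s\nu$ and $\mu<m/2$. Hence $T_*$ is minimized exactly at $\sigma=\sigma_c$.

**Theorem 4.2 (Route and time to specialization).** There are $\varepsilon_0,c,C>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in(0,1)$ there are $K,d_0<\infty$ such that, for all $d\ge d_0$ and all $0<\sigma\le r_{\max}/\sqrt d$, the following hold with probability at least $1-\delta$.

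1. **Time.** The solution exists in $\Omega$ on $[0,T_\varepsilon]$, and
$$|T_\varepsilon-T_*|\le K.$$
2. **Bisector plateau.** Put $T'=\min\{T_1,T_\varepsilon\}$. For $0\le t\le T'$,
$$\|w(t)-w^{\rm bis}\|\le K\big(e^{-ct}+e^{-c(T'-t)}\big).$$
3. **Simplex plateau.** For $\max\{T_1,0\}\le t\le T_\varepsilon$,
$$\operatorname{dist}(w(t),\mathcal S)\le K\big(e^{-c(t-T_1)}+e^{-c(T_\varepsilon-t)}\big).$$
4. **Below the critical scale.** If $\sigma\le\sigma_c$, then
$$\max_{t\le T_\varepsilon}\|y(t)\|\le K(\sigma/\sigma_c)^{s/(1+s)}.$$
5. **Direction.** With $g=\Pi w(0)$, we have $\big\|z(T_\varepsilon)/\varepsilon-g/\|g\|\big\|\le C\varepsilon$.

See Appendix D for the proof.

If $\sigma/\sigma_c\to\infty$, the trajectory comes within $o(1)$ of $\mathcal S$ in probability. The resulting plateau has length $(s/\lambda)\log(\sigma/\sigma_c)+O_{\mathbb P}(1)$. If $\sigma/\sigma_c\to0$, the students stay within $o(1)$ of the teacher span until they specialize.

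**Remark 4.3 (Cost of the standard scale).** At $\sigma=d^{-1/2}$ we have $T_*=(2\lambda)^{-1}\log d$. The ratio of this value to the minimum of $T_*$ is
$$
\frac{s/\lambda}{1/\nu-2/m}>1+\frac{\tan\rho}{\pi-\rho}.
$$
For $k$ orthonormal teachers the ratio exceeds $1+\sqrt{k-1}/\pi$, at every student width. When also $k=m=2$, the two times are about $2.09\log d$ and $(3\pi/8)\log d$.

For $k=m=2$ and $\sigma\le1/d$, formula (6) becomes $(\mu^{-1}-1)\log(1/\sigma)+\frac12\log d$. This agrees with Li et al. (2026). It also shows that their smallness condition is necessary, up to its logarithmic factor, for the students to leave the bisector inside the teacher plane.

### 4.3 Convergence for two neurons

**Theorem 4.4 (End-to-end convergence).** Let $k=m=2$ and $\angle(v_1,v_2)\in(0,\pi/2]$. Put $w^\infty=(v_1,v_2)$ if $\langle w_1(0)-w_2(0),v_1-v_2\rangle>0$, and $w^\infty=(v_2,v_1)$ otherwise.

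For every $\delta\in(0,1)$ there are $K,d_0<\infty$ such that, for all $d\ge d_0$ and $0<\sigma\le r_{\max}/\sqrt d$, with probability at least $1-\delta$ the solution exists for all time and
$$
\|w(t)-w^\infty\|\ge c\quad(0\le t\le T_*-K),\qquad \|w(t)-w^\infty\|\le Ke^{-c(t-T_*)}\quad(t\ge0).
$$

See Appendix E for the proof. The time to reach any small fixed accuracy is therefore $T_*+O_{\mathbb P}(1)$. Up to this error, it is minimized at $\sigma=1/d$.

## 5 Conclusion

The initialization scale decides which saddle controls specialization. Above $\sigma_c$ the students pass through a simplex outside the teacher span. This lowers the loss but weakens the instability that leads to specialization. Below $\sigma_c$ they skip the simplex, and reducing $\sigma$ further only lengthens the bisector plateau.

Three questions remain open.

1. For general $k$ and $m$ we stop at the onset of specialization. The later dynamics must contend with spurious minima (Safran and Shamir, 2018).
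2. Our times are gradient-flow times. The Hessian has size $1/R$ near the origin, so iteration counts require a separate analysis of step sizes.
3. Teachers with unequal row sums, and widths that grow with $d$, are not covered.

## Appendix A. Technical lemmas

### A.1 Kernel and regularity

We use the standard kernel formulas, as stated in Safran and Shamir (2018). For nonzero $u,v$ at angle $\vartheta$,
$$
\mathbb E\,\phi(\langle u,x\rangle)\phi(\langle v,x\rangle)=\frac{\|u\|\|v\|}{2\pi}G(\cos\vartheta).
$$
The gradient and Hessian of this kernel in $u$ are
$$
\frac{(\pi-\vartheta)v+\|v\|\sin\vartheta\,\bar u}{2\pi},\qquad \frac{\|v\|\sin\vartheta}{2\pi\|u\|}(I-\bar u\bar u^\top+ee^\top),
$$
where $e$ is the direction of the component of $v$ orthogonal to $u$. With $\theta_{ij}=\angle(w_i,v_j)$ and $\gamma_{i\ell}=\angle(w_i,w_\ell)$, the flow is
$$
2\pi\dot w_i=\sum_j\big[(\pi-\theta_{ij})v_j+\sin\theta_{ij}\,\bar w_i\big]-\sum_\ell\big[(\pi-\gamma_{i\ell})w_\ell+\|w_\ell\|\sin\gamma_{i\ell}\,\bar w_i\big]. \tag{7}
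$$
The weights therefore stay in $V+\operatorname{span}\{w_i(0)\}$. All dynamical estimates are made in this space of dimension at most $k+m$, so their constants do not depend on $d$.

**Lemma A.1 (Lipschitz Hessian).** Let $0<R\le C$. If all weights of $w$ and $w'$ have norms in $[R/2,2R]$, then
$$\|\nabla^2L(w)-\nabla^2L(w')\|_{\rm op}\le C\|w-w'\|/R^2.$$

*Proof.* The kernel is smooth away from collinear pairs. Near a collinear pair $(u,u')$ we use the expansion of Li et al. (2026). Put $x=\langle\bar u,\bar u'\rangle$ and $\tau=\|\bar u-x\bar u'\|$. Then
$$
G(x)=\pi x\,\mathbf 1_{\{x>0\}}+\tau-\sqrt{1-\tau^2}\arcsin\tau=\pi x\,\mathbf 1_{\{x>0\}}+\tau^3F_0(\tau^2),
$$
with $F_0$ analytic. The Hessian of $\zeta\mapsto\|\zeta\|^3$ is smooth away from zero and homogeneous of degree one, hence Lipschitz. Thus the Hessians of $\mathbb Ef^2$ and $\mathbb Eff^*$ are Lipschitz on compact subsets of $\Omega$.

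These two functions are homogeneous in $w$ of degrees two and one. Rescaling by $R$ gives the Lipschitz constant $C(R^{-1}+R^{-2})\le CR^{-2}$. ∎

### A.2 Proof of Lemma 3.1

At a symmetric configuration, (7) reads
$$
\dot w_i=\frac{k(\pi-\theta)\cos\rho}{2\pi}\bar v+\beta w_i-\omega w_{\rm av}.
$$
This gives (2). The condition $p\ge0$ persists because $\dot p>0$ at $p=0$, and $q$ keeps its sign. The radial equation is
$$2\pi\dot R=kG(\cos\theta)-R\big(\pi+(m-1)G(\cos\gamma)\big).$$
Since $G$ is increasing, with $G(-1)=0$, $G(0)=1$ and $G(1)=\pi$,
$$
\frac k{2\pi}-\frac{mR}2\le\dot R\le\frac k2-\frac R2. \tag{8}
$$
Hence $R$ stays in a compact subset of $(0,\infty)$, and the solution is global.

Now perturb by $z\in E^m$, assuming first that $0<\gamma<\pi$. Norms and student–student angles do not change to first order. The first variation of $\theta_{ij}$ is $-\sin\rho\,\langle z_i,e_j\rangle/(R\sin\theta)$, and these variations sum to zero over $j$. Differentiating (7) gives (3). The cases $\gamma\in\{0,\pi\}$ follow by continuity.

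At $(R\bar v,\dots,R\bar v)$, the expansion in Lemma A.1 shows that $\frac12\mathbb Ef^2$ has the same Hessian as $\frac14\|\sum_iw_i\|^2$. Summing the kernel Hessian over the teachers gives the other term in (4). ∎

## Appendix B. The simplex saddle

### B.1 Stationarity and two inequalities

At a stationary point of (2), the first equation forces $p>0$ and $\beta<\omega$. Hence $b=0$. If $q=0$, the point is $w^{\rm bis}$. Otherwise write $(p,q)=R(\cos\kappa,\sin\kappa)$ with $0<\kappa<\pi/2$. Stationarity is then equivalent to
$$
RB=k\sin\theta,\qquad k(\pi-\theta)\cos\rho=m(\pi-\gamma)R\cos\kappa. \tag{9}
$$
At such a point, $\rho<\theta<\pi/2$ and $0<\gamma<\pi$. Put
$$
\chi=\frac{\pi-\gamma}{\pi-\theta},\qquad \Gamma=\frac{(1-\cos\gamma)^2}{\gamma-\sin\gamma}+(m-2)\sin\gamma+\frac{1-\cos\gamma}{\pi-\gamma}.
$$
Eliminating $k/R$ from (9) gives
$$
\frac{B\cos\rho}{\sin\theta}=\chi\,m\cos\kappa. \tag{10}
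$$

**Lemma B.1.** Every solution of (9) satisfies $\chi<1$ and $\chi^2\Gamma<B$.

*Proof.* We have $m\cos^2\kappa=1+(m-1)\cos\gamma$ and $\gamma\cot\gamma<1$. Hence (10) gives
$$
(\pi-\theta)\cot\theta=(\pi-\gamma)\frac{1+(m-1)\cos\gamma}{\gamma+(m-1)\sin\gamma}>(\pi-\gamma)\cot\gamma. \tag{11}
$$
On $(0,\pi)$, the function $(\pi-x)\cot x$ has derivative $-(\pi-x+\sin x\cos x)/\sin^2x<0$. Thus $\theta<\gamma$, which is $\chi<1$.

We next claim that, for $0<\gamma<\pi$,
$$
1-\cos\gamma\le\frac{\pi\gamma}4,\qquad \frac{(1-\cos\gamma)^2}{\gamma-\sin\gamma}\le\frac\gamma2+\sin\gamma. \tag{12}
$$
For $\gamma\le\pi/2$, the first bound follows from $1-\cos\gamma\le\gamma^2/2$. On $[\pi/2,\pi]$ the function $1-\cos\gamma$ is concave. Its tangent at $3\pi/4$ gives $1-\cos\gamma\le\gamma/\sqrt2+0.05\le\pi\gamma/4$.

The second bound is equivalent to $\gamma^2+\gamma\sin\gamma-4+4\cos\gamma\ge0$. This expression vanishes at zero and has derivative $\gamma(2+\cos\gamma)-3\sin\gamma$. That derivative is nonnegative, because $\gamma-3\sin\gamma/(2+\cos\gamma)$ vanishes at zero and has derivative $(1-\cos\gamma)^2/(2+\cos\gamma)^2$.

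Finally, $\chi^2/(\pi-\gamma)=\chi/(\pi-\theta)<2/\pi$. By (12),
$$
\chi^2\Gamma<\Big(\frac\gamma2+\sin\gamma\Big)+(m-2)\sin\gamma+\frac\gamma2=B.\qquad∎
$$

### B.2 Curvature orthogonal to the splitting directions

**Lemma B.2.** Consider a solution of (9) and $\Delta\in(E^\perp)^m$. Put $a_i=\langle\bar w_i,\Delta_i\rangle$ and $\zeta=\sum_i\Delta_i$. There is $c'>0$, independent of $\Delta$, such that
$$\nabla^2L[\Delta,\Delta]\ge c'(\|a\|^2+\|\zeta\|^2).$$

*Proof.* **Step 1: the second variation.** Write $Q_{i\ell}=\langle w_i,w_\ell\rangle$ and $r_i=\sqrt{Q_{ii}}$. On $(E^\perp)^m$, the function $2\pi L$ equals a constant plus
$$
F(p,Q)=\frac\pi2\sum_iQ_{ii}+\sum_{i<\ell}r_ir_\ell\,G\Big(\frac{Q_{i\ell}}{r_ir_\ell}\Big)-k\sum_ir_i\,G\Big(\frac{p_i\cos\rho}{r_i}\Big).
$$
This is smooth near our point. Let primes denote derivatives at $t=0$ along $w+tR\Delta$, and set
$$h_{i\ell}=(\cos\gamma_{i\ell})',\qquad \psi_i=(p_i/r_i)'.$$
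We regard $h$ as a vector indexed by unordered pairs.

The chain rule gives two contributions. By (9), $\partial F/\partial Q_{ii}=(\pi-\gamma)/2$, while $\partial F/\partial Q_{i\ell}=\pi-\gamma$ for $i<\ell$. Since $Q_{i\ell}''=2R^2\langle\Delta_i,\Delta_\ell\rangle$ and $p''=0$, the first derivatives of $F$ contribute $R^2(\pi-\gamma)\|\zeta\|^2$.

The other contribution is the second derivative of $F$ along the straight line in $(p,Q)$ with velocity $(p',Q')$. On that line, $r_i$ and $r_ir_\ell$ have second derivatives $-Ra_i^2$ and $-R^2(a_i-a_\ell)^2$. If $Nx$ is affine in $t$, then
$$
(NG(x))''=\frac{N(x')^2}{\sqrt{1-x^2}}+\sqrt{1-x^2}\,N''.
$$
Applying this to each term of $F$, using $k\sin\theta=RB$, and dividing by $R^2$, we obtain
$$
2\pi\nabla^2L[\Delta,\Delta]=(\pi-\gamma)\|\zeta\|^2+\frac{\|h\|^2}{\sin\gamma}-\sin\gamma\sum_{i<\ell}(a_i-a_\ell)^2+B\|a\|^2-\frac{B\cos^2\rho}{\sin^2\theta}\|\psi\|^2 .
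$$
Since $\sum_{i<\ell}(a_i-a_\ell)^2\le m\|a\|^2$, identity (10) gives
$$
2\pi\nabla^2L[\Delta,\Delta]\ge P-\frac{\chi^2}B\,m^2\cos^2\kappa\,\|\psi\|^2, \tag{13}
$$
where
$$
P=(\pi-\gamma)\|\zeta\|^2+(\gamma-\sin\gamma)\|a\|^2+\frac{\|h\|^2}{\sin\gamma}.
$$

**Step 2: bounding $\psi$.** On $(E^\perp)^m$ we have the identity
$$
\Big\langle\sum_\ell y_\ell,\frac{y_i}{r_i}\Big\rangle=\sum_\ell r_\ell\Big(\cos\gamma_{i\ell}-\frac{p_i}{r_i}\frac{p_\ell}{r_\ell}\Big).
$$
Differentiate it at our point, where $\sum_\ell y_\ell=0$. With $u_i=\sum_{\ell\ne i}h_{i\ell}$, this gives
$$
m\cos\kappa\,(\psi_i+\psi_{\rm av})=(1-\cos\gamma)\tilde a_i+u_i-\sin\kappa\,\langle\zeta,\xi_i\rangle. \tag{14}
$$

Averaging (14) gives $2m\cos\kappa\,\psi_{\rm av}=(m-1)h_{\rm av}$. Since $(m-1)\sin\gamma\le B$,
$$
m^2\cos^2\kappa\cdot m\psi_{\rm av}^2\le\frac B2\cdot\frac{\binom m2h_{\rm av}^2}{\sin\gamma}. \tag{15}
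$$

For the centered part of (14) we use two bounds. First,
$$
\|\tilde u\|^2=\sum_{i<\ell}(\tilde u_i+\tilde u_\ell)\tilde h_{i\ell}\le\sqrt{m-2}\,\|\tilde u\|\|\tilde h\|,
$$
because $\sum_{i<\ell}(\tilde u_i+\tilde u_\ell)^2=(m-2)\|\tilde u\|^2$. Second, $\sum_i\xi_i\xi_i^\top\preceq\frac m{m-1}I$ gives
$$\sin^2\kappa\sum_i\langle\zeta,\xi_i\rangle^2\le(1-\cos\gamma)\|\zeta\|^2.$$
Hence
$$
m\cos\kappa\,\|\tilde\psi\|\le(1-\cos\gamma)\|a\|+\sqrt{m-2}\,\|\tilde h\|+\sqrt{1-\cos\gamma}\,\|\zeta\|.
$$
By Cauchy–Schwarz,
$$
m^2\cos^2\kappa\,\|\tilde\psi\|^2\le\Gamma\Big[(\gamma-\sin\gamma)\|a\|^2+\frac{\|\tilde h\|^2}{\sin\gamma}+(\pi-\gamma)\|\zeta\|^2\Big]. \tag{16}
$$

Adding (15) and (16) gives $m^2\cos^2\kappa\,\|\psi\|^2\le\max\{\Gamma,B/2\}P$. By Lemma B.1, the right side of (13) is at least a positive multiple of $P$. ∎

### B.3 Proof of Theorem 3.2

**Uniqueness.** A variation of $(p,b,q)$ with $\zeta=0$ leaves $p$ and $b$ fixed. If also $a=0$, it leaves $q$ fixed. By Lemma B.2, every solution of (9) is therefore a nondegenerate local minimum of $L$ in the variables $(p,b,q)$.

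For $b=0$ and fixed $\kappa\in(0,\pi/2)$, the loss is a strictly convex quadratic in $R$ with a positive minimizer. Let $L_0(\kappa)$ be the minimum value. The critical points of $L_0$ correspond to the solutions of (9), and $L_0''>0$ at each of them. A smooth function on an interval with this property has at most one critical point.

**Existence and attraction.** System (2) is the gradient flow of $L/m$ in $(p,b,q)$. By (8), each trajectory stays in a compact set away from the origin. Its limit set is connected and consists of stationary points. There are at most two of these, so the trajectory converges.

If $q(0)>0$, the limit cannot be $w^{\rm bis}$, because $\dot q=\beta q$ and $\beta=\nu>0$ there. Thus (9) has a solution, and it attracts every such trajectory. Nondegeneracy gives local exponential convergence. Continuous dependence on initial data makes the convergence uniform on compact sets.

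**Loss and curvature.** By (4), the direction $(\xi_1,\dots,\xi_m)$ has negative curvature at $w^{\rm bis}$. Some symmetric configuration with $q>0$ therefore has loss below $L(w^{\rm bis})$. It flows to $w^*$, so $L(w^*)<L(w^{\rm bis})$.

At a stationary point, homogeneity gives $\mathbb Ef^2=\mathbb Eff^*$. At both saddles, therefore,
$$
L=\tfrac12\mathbb E(f^*)^2-\frac{mkR\,G(\cos\theta)}{4\pi}. \tag{17}
$$
Let $\theta_*$ be the value of $\theta$ at $w^*$. Since $\theta_*>\rho$, the loss inequality forces $R_*>r_s$. Hence
$$
\lambda=s\nu\,\frac{r_s\sin\rho}{R_*\sin\theta_*}<s\nu .
$$
By (3), the Hessian preserves $E^m$ and hence also $(E^\perp)^m$. Part 2 now follows from Lemma B.2 and from (3) with $\beta=0$ and $\omega>0$.

**Large width.** For $m\ge3$ we have $\rho<\theta<\gamma\le2\pi/3$ at $w^*$. Take any subsequence of $m\to\infty$ along which $(\theta,\gamma,\kappa_*)$ converges. By the equality in (11) and the strict monotonicity of $(\pi-x)\cot x$, the limits of $\theta$ and $\gamma$ agree. The first equation of (9) then gives $mR_*\to k$, and the second gives $\kappa_*\to\rho$.

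By (17), $L(w^*)\to\frac12\mathbb E(f^*)^2-k^2G(\cos^2\rho)/(4\pi)$. Let $x'$ share its $\bar v$-coordinate with $x$ and be otherwise independent of it. Each pair $\langle v_j,x\rangle,\langle v_{j'},x'\rangle$ has correlation $\cos^2\rho$, so
$$
\mathbb E\big(\mathbb E[f^*\mid\langle\bar v,x\rangle]\big)^2=\mathbb Ef^*(x)f^*(x')=\frac{k^2G(\cos^2\rho)}{2\pi}.
$$
This identifies the limit in part 3. ∎

## Appendix C. The symmetric trajectory

*Proof of Lemma 4.1.* Integrating (8) gives $R\asymp\min\{1,r+t\}$ and $R\le r+kt/2$.

By (2), the ratio $b/q$ is positive and nonincreasing, so $b\le q$. Since $p\ge0$, it follows that
$$
\|w_i^\circ-R\bar v\|\le Cq,\qquad \gamma+|\theta-\rho|\le Cq/R .
$$
Substituting in the definitions of $\beta$ and $D$ and in the radial equation gives
$$
\beta=\frac{\nu r_s}R+O\Big(\frac q{R^2}\Big),\qquad \beta+D=\frac{\mu r_s}R+O\Big(\frac q{R^2}\Big),\qquad \dot R=\frac m2(r_s-R)+O\Big(\frac qR\Big). \tag{18}
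$$
The last estimate gives $(\log S)'=r_s/R+O(q/R^2)$. With $J(t)=\int_0^tq/R^2$, we conclude that
$$
q(t)=q(0)\,S(t)^\nu e^{O(J(t))},\qquad Z(t)=S(t)^\mu e^{O(J(t))}. \tag{19}
$$

**The interval $[0,1]$.** Let $u=1+p/q$, so that $u\le2R/q$. Using (2), $\theta\le\pi/2$ and $\omega\le m/2$,
$$
\dot u=\frac{k(\pi-\theta)\cos\rho}{2\pi q}-\omega\frac pq\ge u\Big(\frac{k\cos\rho}{8R}-\frac m2\Big).
$$
Thus $u(t)\ge e^{-mt/2}(1+kt/(2r))^{(\cos\rho)/4}$. On $[0,1]$ this gives $q/R\le C(1+t/r)^{-c}$. Therefore
$$
J(1)\le C\int_0^1\frac{(1+t/r)^{-c}}{r+t}\,dt\le C.
$$

**Leaving the bisector.** For $t\ge1$ we have $R\asymp1$. By (18), there is a constant $q_0>0$ such that $\beta\ge c$ whenever $t\ge1$ and $q\le q_0$. Let
$$t_1=\inf\{t\ge1:q(t)\ge q_0\}.$$
On $[1,t_1)$ we have $\dot q\ge cq$. Hence $t_1<\infty$ and $\int_1^{t_1}q\le q_0/c$, so $J(t_1)\le C$.

Now (19) gives $q\asymp rS^\nu$ and $Z\asymp S^\mu$ on $[0,t_1]$. Since $q(t_1)\asymp1$,
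$$
r^{1-2\nu/m}e^{\nu t_1}\asymp1,\qquad Z(t_1)\asymp r^{-\mu/\nu}=r^{-(1+s)}.
$$
The first relation says that $|t_1-T_1|\le C$.

For $t\le t_1$ we have $S(t)\le Ce^{t-t_1}S(t_1)$, so $q(t)\le Ce^{-\nu(t_1-t)}$. Variation of constants in the last equation of (18), started at time $1$, gives
$$|R-r_s|\le C\big(e^{-mt/2}+e^{-\nu(t_1-t)}\big).$$
On $[0,1]$ the same bound holds because $R$ is bounded. This proves part 1.

**Approach to the simplex.** The point $w^\circ(t_1)$ lies in the compact set $\{p\ge0,\ q\ge q_0,\ R\le C\}$, which does not depend on $r$. Theorem 3.2 gives $\|w^\circ(t)-w^*\|\le Ce^{-c(t-t_1)}$. Consequently
$$
|\beta+D-\lambda|\le Ce^{-c(t-t_1)}\qquad(t\ge t_1). \tag{20}
$$
Integrating (20) proves part 2. ∎

We record three consequences. Put $U=Z/R$. Since $0<\lambda<\mu<m/2$ and $R\ge cr$, Lemma 4.1 gives
$$
Z(t')\le Ce^{-\lambda(t-t')}Z(t)\quad(1\le t'\le t),\qquad U(t)\le\frac{Ce^{\mu t}}r\quad(t\ge0). \tag{21}
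$$

On $[0,1]$ we have $U\asymp r^{-2\mu/m}(r+t)^{2\mu/m-1}$, and the last exponent is negative. Splitting an interval at time $1$ and using (21) on the later part, we obtain
$$
\sup_{[t_0,t]}U+\int_{t_0}^t\frac UR\le C\big(U(t_0)+U(t)\big)\qquad(0\le t_0\le t). \tag{22}
$$

Finally, $\sigma r^{-(1+s)}=(\sigma_c/\sigma)^s$. Hence, for $t\ge1$,
$$
\log(\sigma Z(t))=-s\log\frac\sigma{\sigma_c}+\min\{\mu(t-T_1),\lambda(t-T_1)\}+O(1). \tag{23}
$$
Without the error term, the right side is increasing with slope at least $\lambda$, and it vanishes at $T_*$.

## Appendix D. Specialization from Gaussian initialization

### D.1 Tracking the symmetric trajectory

**Lemma D.1.** Let $w$ be a gradient-flow solution and set $X=(w-w^\circ)/Z$. There is a constant $\eta_0>0$ with the following property. Suppose that $0\le t_0\le t$, that $w$ exists at time $t_0$, and that
$$\eta:=\|X(t_0)\|\big(U(t_0)+U(t)\big)\le\eta_0.$$
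Then $w$ exists on $[t_0,t]$, and
$$
\sup_{[t_0,t]}\|X\|\le C\|X(t_0)\|,\qquad \sup_{[t_0,t]}\frac{\|w-w^\circ\|}R+\int_{t_0}^t\frac{\|w-w^\circ\|}{R^2}\le C\eta,
$$
$$
\|X(t)-\Pi X(t_0)\|\le Ce^{-c(t-t_0)}\|(I-\Pi)X(t_0)\|+C\eta\|X(t_0)\|.
$$

*Proof.* **Step 1: the linearized flow.** Let $H(t)=\nabla^2L(w^\circ(t))+(\beta+D)I$. By (3), this symmetric operator vanishes on $\mathcal E$, so it preserves $\mathcal E^\perp$.

The operator on the right of (4) has top eigenvalue $\mu r_s/R$, with eigenspace $\mathcal E$. Since $R\le C$, all its other eigenvalues are smaller by at least a constant. Lemma A.1 and (18) therefore give
$$
H(t)\succeq(c-Cq/R^2)I\quad\text{on }\mathcal E^\perp\qquad(t\le t_1).
$$
Likewise, Theorem 3.2, Lemma A.1 and (20) give
$$
H(t)\succeq(c-Ce^{-c(t-t_1)})I\quad\text{on }\mathcal E^\perp\qquad(t\ge t_1).
$$
Both error terms have bounded integrals, by Lemma 4.1. The propagator $\Psi(t,t')$ of $\dot X=-HX$ is thus the identity on $\mathcal E$ and has norm at most $Ce^{-c(t-t')}$ on $\mathcal E^\perp$. In particular, $\|\Psi\|_{\rm op}\le C_1$ for a constant $C_1\ge1$.

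**Step 2: the nonlinear term.** We may assume $X(t_0)\ne0$. Consider the maximal subinterval of $[t_0,t]$ starting at $t_0$ on which $w$ exists and $\|X\|\le2C_1\|X(t_0)\|$. By (22), on this interval
$$\|w-w^\circ\|/R=U\|X\|\le C\eta\le\tfrac12,$$
provided $\eta_0$ is small. Lemma A.1 then gives
$$
\dot X=-HX+N,\qquad \|N\|\le\frac{C\|w-w^\circ\|^2}{ZR^2}=C\frac UR\|X\|^2 .
$$
By (22), $\int\|N\|\le C\eta\|X(t_0)\|$. For small $\eta_0$, Duhamel's formula improves the assumed bound to $\|X\|\le\frac32C_1\|X(t_0)\|$.

The weights also keep their norms in $[R/2,3R/2]$, so the solution cannot leave $\Omega$. The subinterval is therefore all of $[t_0,t]$. The remaining claims follow from Duhamel's formula and (22). ∎

### D.2 Proof of Theorem 4.2

**Choice of the symmetric trajectory.** Let $Y$ be the matrix with columns $y_i(0)$. It has rank $m$ almost surely. Take $n_1,\dots,n_m$ to be the columns of $Y(Y^\top Y)^{-1/2}$, and let $w^\circ$ start from $(rn_i)_i$. Then
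$$
\Big(\sum_i\|y_i(0)-rn_i\|^2\Big)^{1/2}=\|(Y^\top Y)^{1/2}-rI\|_F\le\frac{\|Y^\top Y-r^2I\|_F}r .
$$
Each entry of $Y^\top Y-r^2I$ has second moment at most $C\sigma^4d$. The components of $w(0)$ in $V$ have total second moment at most $km\sigma^2$. Thus $\mathbb E\|X(0)\|^2\le C\sigma^2$.

Also, $\Pi X(0)=g$, and $g/\sigma$ is a standard Gaussian vector in $\mathcal E\ne\{0\}$. Hence there is $M=M(\delta)$ such that, with probability at least $1-\delta$,
$$
\sigma/M\le\|g\|\le\|X(0)\|\le M\sigma.
$$
We work on this event. Below, $o(1)$ refers to $d\to\infty$ at fixed $M$, uniformly in $\sigma$ and on the event. The constant $C$ does not depend on $M$ or $\varepsilon$, whereas $K$ may.

**Selection of the growing mode.** Let $t_0=\log\log d$. By (21), Lemma D.1 applies on $[0,t_0]$ with
$$\eta\le CM(\log d)^\mu/\sqrt d=o(1).$$
It gives
$$
\sup_{[0,t_0]}\|w-w^\circ\|=o(1),\qquad \|X(t_0)-g\|=o(1)\|g\|,\qquad Z(t_0)\|g\|=o(1). \tag{24}
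$$

Let $\tau$ be the first time after $t_0$ at which $Z(\tau)\|g\|=2\varepsilon$. It is finite by (23). For $t\in[t_0,\tau]$, the parameter $\eta$ of Lemma D.1 on $[t_0,t]$ is at most $C\varepsilon$. For small $\varepsilon_0$ and large $d$, that lemma and (24) give
$$
\|w(t)-w^\circ(t)-Z(t)g\|\le C\varepsilon\,Z(t)\|g\|\le\tfrac14Z(t)\|g\|. \tag{25}
$$

**Parts 1 and 5.** The trajectory $w^\circ$ has no component in $E^m$, while $g\in E^m$. By (24) and (25),
$$
t_0<T_\varepsilon<\tau,\qquad \tfrac45\varepsilon\le Z(T_\varepsilon)\|g\|\le\tfrac43\varepsilon .
$$
Hence $|\log(\sigma Z(T_\varepsilon))|\le K$, and (23) proves part 1. Projecting (25) onto $E^m$ at time $T_\varepsilon$ proves part 5.

**Parts 2 and 3.** The two applications of Lemma D.1 give $\|X\|\le CM\sigma$ and $\|w\|\le C$ on $[0,T_\varepsilon]$. By (21),
$$
\|w(t)-w^\circ(t)\|\le CM\sigma Z(t)\le Ke^{-\lambda(T_\varepsilon-t)}\qquad(1\le t\le T_\varepsilon).
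$$
Combine this with the distance bounds in Lemma 4.1. Times in $[0,1]$, and times between $t_1$ and $T_1$, are covered by increasing $K$.

**Part 4.** Projecting (7) onto $V^\perp$ gives $\dot y_i=\sum_\ell\Lambda_{i\ell}(w)y_\ell$, where
$$
2\pi\Lambda_{ii}=\frac{\sum_j\sin\theta_{ij}-\sum_\ell\|w_\ell\|\sin\gamma_{i\ell}}{\|w_i\|}-\pi,\qquad 2\pi\Lambda_{i\ell}=-(\pi-\gamma_{i\ell})\quad(i\ne\ell).
$$
We have $\Lambda(w^\circ)=\beta I-\frac\omega m\mathbf 1\mathbf 1^\top\preceq\beta I$. Angles are Lipschitz functions of unit vectors, so
$$\|\Lambda(w)-\Lambda(w^\circ)\|_{\rm op}\le C\|w-w^\circ\|/R^2.$$
By Lemma D.1, the right side has bounded integral on $[0,T_\varepsilon]$. Since $\dot q=\beta q$ and $\|y(0)\|\le Cq(0)$ for large $d$, Grönwall's inequality gives
$$
\|y(t)\|\le Cq(t)\le Ce^{-\nu(T_1-t)}\qquad(t\le T_\varepsilon).
$$
For $\sigma\le\sigma_c$, formula (5) gives $e^{-\nu(T_1-T_*)}=(\sigma/\sigma_c)^{s/(1+s)}$. Part 4 now follows from part 1. ∎

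## Appendix E. Convergence for two neurons

Here $E$ is spanned by $v_\Delta=(v_1-v_2)/\|v_1-v_2\|$, and we identify $z_i$ with $\langle w_i,v_\Delta\rangle$. We use two facts from Li et al. (2026), both valid for $\angle(v_1,v_2)\in(0,\pi/2]$.

- **(F1)** Among unit vectors $u$, the correlation $\mathbb Ef^*(x)\phi(\langle u,x\rangle)$ is largest at $u=\bar v$. This is their theorem on the correlation loss.
- **(F2)** If $z_1(0)>0>z_2(0)$ and the solution stays in a compact subset of $\Omega$, then it converges to $(v_1,v_2)$.

Fact (F2) combines the following results of theirs. The solution converges to a stationary point ("Convergence of global solutions"). The limit is a global minimum, an in-plane saddle or an out-of-plane saddle ("Landscape of the squared loss"). Opposite initial signs exclude both kinds of saddle ("Avoidance of in-plane saddles" and "Separation from out-of-plane saddles"). The signs persist along the flow ("Signs of the planar splitting coordinates"), which fixes the order of the limit.

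*Proof of Theorem 4.4.* Exchanging the students if necessary, assume that $w^\infty=(v_1,v_2)$. Then $g/\|g\|=(v_\Delta,-v_\Delta)/\sqrt2$. Fix a small constant $\varepsilon<\sin\rho$ and work on the event of Appendix D.2. By part 5 of Theorem 4.2,
$$
z_1(T_\varepsilon)\ge\varepsilon/2,\qquad z_2(T_\varepsilon)\le-\varepsilon/2 .
$$

**The loss at time $T_\varepsilon$.** Put $L_b=L(w^{\rm bis})$ and recall that $t_0=\log\log d$. If $t_1\ge t_0/2$, Lemma 4.1 gives $w^\circ(t_0/4)=w^{\rm bis}+o(1)$. Otherwise it gives $w^\circ(t_0)=w^*+o(1)$. In both cases $L(w^\circ(t_0))\le L_b+o(1)$. By (24) and monotonicity of the loss,
$$L(w(T_\varepsilon))\le L_b+o(1).$$

**A compact subset of the basin.** The weights lie in a four-dimensional space. In that space define
$$
\mathcal K_\eta=\{w:L(w)\le L_b+\eta,\ z_1\ge\varepsilon/2,\ z_2\le-\varepsilon/2\}\subset\Omega .
$$
These sets are compact, because $\mathbb Ef^2\ge\|w\|^2/2$ makes $L$ coercive.

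The maximal correlation in (F1) equals $r_s$. Therefore
$$
L(0,w_2)\ge\tfrac12\mathbb E(f^*)^2+\tfrac14\|w_2\|^2-r_s\|w_2\|\ge\tfrac12\mathbb E(f^*)^2-r_s^2=L_b,
$$
and likewise $L(w_1,0)\ge L_b$. A trajectory from $\mathcal K_0$ is either constant or has loss below $L_b$ at all positive times. In both cases it stays in a compact subset of $\Omega$. By (F2), it converges to $(v_1,v_2)$.

At $(v_1,v_2)$ the Hessian form is
$$\mathbb E\Big(\sum_i\mathbf 1_{\{\langle v_i,x\rangle>0\}}\langle\Delta_i,x\rangle\Big)^2.$$
It is positive definite, since each teacher is the only active one on some open cone. The basin of $(v_1,v_2)$ is therefore open, and convergence is uniformly exponential on its compact subsets. The compact sets $\mathcal K_\eta$ decrease to $\mathcal K_0$, so $\mathcal K_\eta$ lies in the basin for some fixed $\eta>0$.

**Conclusion.** For large $d$ we have $w(T_\varepsilon)\in\mathcal K_\eta$. Hence
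$$\|w(t)-w^\infty\|\le Ce^{-c(t-T_\varepsilon)}\qquad(t\ge T_\varepsilon).$$
For $t\le T_\varepsilon$ the same bound holds because $w$ is bounded. On that interval we also have
$$\|w(t)-w^\infty\|\ge\sqrt2\sin\rho-\varepsilon>0.$$
Since $|T_\varepsilon-T_*|\le K$, both claims follow. ∎
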